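# Exact Asymptotic Minimax Risk for the Multiplicative Closure of the Generalized Gamma Family

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semiparametric estimators of a density on $(0,\infty)$ multiply one parametric start by a nonparametric correction. We study the model obtained when the usual starts may correct each other without limit: the closure of the gamma family under products, power transformations and $L_1$ limits. This model is infinite dimensional. It contains the gamma, Weibull, lognormal, inverse Gaussian and type I Pareto densities, together with their truncations. Its maximum likelihood estimator is unique and needs no bandwidth. For i.i.d. data we prove that the minimax squared Hellinger risk over the model is asymptotic to $(\log n)^2/(4\pi^2n)$. Maximum likelihood attains this risk, constant included, with no bound on scale, support or tail weight. Within the model we also obtain nearly parametric relative errors, down to tail probabilities of order $(\log n)^6/n$, and a specification test. A safeguarded version keeps the Hellinger constant and, outside the model, reverts to any prescribed consistent estimator with probability tending to one.

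*Key words and phrases:* semiparametric density estimation, multiplicative correction, shape constraint, minimax constant, loss distribution, income distribution.

*JEL Classification:* C13, C14.

## 1 Introduction

An actuary who fits claim sizes, or an economist who fits incomes, chooses from a short list of densities. The gamma, Weibull, lognormal and Pareto laws head that list. The right choice gives errors of order $n^{-1/2}$, and a wrong one gives an inconsistent estimate. Kernel smoothing avoids the choice but converges more slowly.

Hjort and Glad (1995), Hjort and Jones (1996) and Loader (1996) proposed to let a parametric model guide the smoother. Hagmann and Scaillet (2003) (H&S) unified these proposals and combined them with the asymmetric kernels of Chen (2000). Their local multiplicative bias correction (LMBC) removes the leading bias when the start is correct. The benefit in rate is, however, tied to the model chosen. With a gamma start and Weibull or lognormal data, as in their simulations, the pointwise error is again of order $n^{-2/5}$. The plain gamma kernel cannot exploit more than two derivatives either (Ouimet, 2026).

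We ask what it costs to use these starts all at once, along with every correction of one by the others. The question comes from a feature of the H&S calculations. They obtain closed forms because a gamma kernel times a gamma start is again of gamma type, and they note that this convenience is lost for other starts. We take the smallest closed class which contains the gamma densities and is stable under products and under the transformations $X\mapsto cX^p$. We call it the *multiplicative closure* $\mathcal M$.

Our main result is that, to first order, estimation over $\mathcal M$ costs exactly as much as estimation in a regular parametric model with

$$d_n=\left(\frac{\log n}{\pi}\right)^2$$

parameters. The loss may be the squared Hellinger distance or the Kullback-Leibler divergence $\int\hat f\log(\hat f/f)$. Plain maximum likelihood attains this cost uniformly over $\mathcal M$, and no estimator does better on any nonempty relatively open subset. The class does not contain every density, and in particular it omits the Burr and Lomax laws. We therefore also show how to keep a method such as LMBC as a safeguard without changing the Hellinger constant.

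The closest earlier work concerns log-concave densities (Dümbgen and Rufibach, 2009), since $\log X$ has a log-concave density in our model. There the minimax squared Hellinger rate is $n^{-4/5}$ (Kim and Samworth, 2016). Kim, Guntuboyina and Samworth (2018) obtain nearly parametric rates when the log-density has few affine pieces, which excludes the gamma, Weibull and lognormal laws. Nearly parametric behaviour of maximum likelihood is also known for additive mixtures. Wang and Li (2026) prove the rate $(\log n)^d/n$ for $d$-dimensional Gaussian location mixtures with sub-Gaussian mixing laws, and Zhang and Volgushev (2026) prove adaptation to finite mixtures. These results identify rates rather than minimax constants.

Exact constants are classical for balls of analytic functions, see Golubev, Levit and Tsybakov (1996). Those balls have a prescribed domain of analyticity and radius, whereas $\mathcal M$ has neither. Gao, Li and Wellner (2010) obtain polylogarithmic entropy bounds for Laplace transforms, which are close in spirit to our preliminary Lemma 3. Bondesson's (1992) hyperbolically completely monotone densities form a different class closed under multiplication. To our knowledge, estimation over $\mathcal M$ has not been studied.

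Section 2 describes the class. Section 3 defines the estimator and gives its large sample properties, a specification test and the safeguard. Section 4 concludes. All proofs are in the appendix.

## 2 The multiplicative closure

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $(0,\infty)$. Then $U_i=\log X_i$ has density $g(u)=e^uf(e^u)$. For an open interval $J$, let $\mathcal C(J)$ be the convex cone of functions $V$ such that

$$V''(u)=\int_{\mathbf R}e^{\tau u}\,\nu(d\tau)<\infty,\qquad u\in J, \tag{2.1}$$

for some nonnegative measure $\nu$. We say that $f\in\mathcal M$ if, for some $J$ and some $V\in\mathcal C(J)$, we have $g=e^{-V}$ on $J$ and $g=0$ outside the closure of $J$. At an endpoint of $J$ we define $g$ by its limit from inside.

**Proposition 1** *The class $\mathcal M$ is the smallest class of densities on $(0,\infty)$ which contains the gamma densities and is closed under*

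*(i) normalized products $f_1f_2/\int f_1f_2$, whenever $0<\int f_1f_2<\infty$;*

*(ii) the transformations $X\mapsto cX^p$, with $c>0$ and $p\ne0$;*

*(iii) limits in $L_1$.*

The class is also closed under truncation to an interval, so it accommodates unknown reporting thresholds. Some members are listed below.

| Family | $f(x)$ proportional to | $V''(u)$ |
|---|---|---|
| Generalized gamma (gamma, Weibull, Fréchet, inverse gamma) | $x^{ap-1}e^{-cx^p}$ | $cp^2e^{pu}$ |
| Lognormal | $x^{-1}e^{-(\log x-\mu)^2/2\sigma^2}$ | $\sigma^{-2}$ |
| Generalized inverse Gaussian | $x^{a-1}e^{-c_1x-c_2/x}$ | $c_1e^u+c_2e^{-u}$ |
| Pareto, type I | $x^{-a-1}$, $x>x_0$ | $0$ |
| Loggamma, $q\ge1$ | $(\log x)^{q-1}x^{-a-1}$, $x>1$ | $(q-1)\int_0^\infty te^{-tu}dt$ |
| Beta, $q\ge1$ | $x^{a-1}(1-x)^{q-1}$, $x<1$ | $(q-1)\sum_{k\ge1}ke^{ku}$ |

Members can thus be unbounded at zero, have jumps at the ends of their support, or have infinite mean. The three test densities of H&S belong to $\mathcal M$, and so do their gamma, inverse Gaussian and reciprocal inverse Gaussian kernels. Burr and Lomax densities do not, because their $V''$ is not convex.

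## 3 Maximum likelihood over the multiplicative closure

We measure errors by

$$H^2(f_1,f_2)=\int(\sqrt{f_1}-\sqrt{f_2})^2,\qquad K(f_1,f_2)=\int f_1\log(f_1/f_2),$$

and recall that $H^2\le K$. Estimators are required to be probability densities. The constants $c$, $C$ and $n_0$ are absolute unless stated otherwise, and may change from line to line.

### 3.1 Definition of the estimator

Let $\hat f_n$ maximize $\sum_i\log f(X_i)$ over $\mathcal M$, and put

$$\Lambda_n=\sum_{i=1}^n\log\frac{\hat f_n(X_i)}{f(X_i)}.$$

**Proposition 2** *Suppose the observations are not all equal. Then $\hat f_n$ exists, is unique, and is equivariant under $X\mapsto cX^p$. It vanishes outside the sample range. On that range,*

$$\hat f_n(x)\propto x^{\beta}\exp\Big\{-c_0(\log x)^2-\sum_{j=1}^kc_jx^{\tau_j}\Big\}$$

*with $k$ finite and all $c_j\ge0$. For every $f\in\mathcal M$ which is positive at the observations,*

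$$nK(\hat f_n,f)\le\Lambda_n. \tag{3.1}$$

The estimator is therefore a power or lognormal start corrected by finitely many Weibull and Fréchet factors. The likelihood selects their number and their exponents without a penalty. Inequality (3.1) is the analogue of a known property of the log-concave estimator (Dümbgen, Samworth and Schuhmacher, 2011).

### 3.2 Large sample properties

In a regular model with $d$ parameters, each of $2\Lambda_n$, $2nK$ and $4nH^2$ is asymptotically $\chi^2_d$. The next two theorems show that $d_n$ plays the role of $d$ for $\mathcal M$. Write $\rho_n=\log n\,\log\log n$, so that $\rho_n=o(d_n)$.

**Theorem 1** *For all $n\ge n_0$ and all $f\in\mathcal M$, each of*

$$E\,(2\Lambda_n-d_n)_+,\qquad E\,\big(2nK(\hat f_n,f)-d_n\big)_+,\qquad E\,\big(4nH^2(\hat f_n,f)-d_n\big)_+$$

*is at most $C\rho_n$.*

**Theorem 2** *Let $\mathcal U$ be a nonempty subset of $\mathcal M$, relatively open for $H$. There are $C$ and $n_0$, depending on $\mathcal U$, such that for $n\ge n_0$ every estimator $\tilde f_n$ satisfies*

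$$\sup_{f\in\mathcal U}2nE\,K(\tilde f_n,f)\ge d_n-C\rho_n,\qquad \sup_{f\in\mathcal U}4nE\,H^2(\tilde f_n,f)\ge d_n-C\rho_n.$$

Together the theorems give

$$\inf_{\tilde f_n}\sup_{f\in\mathcal M}E\,H^2(\tilde f_n,f)=\frac{(\log n)^2}{4\pi^2n}\Big\{1+O\Big(\frac{\log\log n}{\log n}\Big)\Big\}.$$

The minimax risk for $K(\tilde f_n,f)$ is twice as large, and $\hat f_n$ attains both expansions.

Two remarks are in order. First, knowing that $f$ lies in a fixed small neighbourhood of a given member of $\mathcal M$ does not improve the constant.

Second, the constant has a simple interpretation. Suppose $g$ jumps at both ends of its support. A factor with exponent $|\tau|=e^w$ acts within distance $e^{-w}$ of an endpoint, where about $ne^{-w}$ observations lie. By Lemma 5 below, the data can distinguish about $(\log n-w)/\pi^2$ such factors per unit of $w$. Integrating over $0\le w\le\log n$ and counting both endpoints gives $d_n$.

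Near the boundary and in the tails, relative error is more informative than global loss. Let $F$ be the distribution function of $f$, and let $T=\min(F,1-F)$.

**Theorem 3** *Let $n\ge n_0$ and $f\in\mathcal M$. With probability at least $1-C\rho_n/d_n$,*

$$\left|\frac{\hat f_n(x)}{f(x)}-1\right|\le\frac{C(\log n)^{3/2}}{\sqrt{nT(x)}}\qquad\text{for all }x\text{ with }T(x)\ge\frac{2(\log n)^6}{n}.$$

The bound depends on $x$ only through the expected number of observations beyond $x$. It is the same for a pole at the origin as for a Pareto tail.

### 3.3 Special cases

At the classical families themselves, the risk is smaller than the minimax risk.

**Theorem 4** *Let $f\in\mathcal M$, and suppose that $\nu$ in (2.1) has finite support. There are $C$ and $n_0$, depending on $f$, such that $E\,K(\hat f_n,f)\le C\log n/n$ for $n\ge n_0$.*

This covers the first four rows of the table, their finite products and their truncations.

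### 3.4 Model diagnostics

H&S test a parametric start through its estimated correction factor. A bandwidth-free counterpart for a family $\mathcal F\subset\mathcal M$ is

$$LR_n=2\Big\{\sum_i\log\hat f_n(X_i)-\sup_{f_0\in\mathcal F}\sum_i\log f_0(X_i)\Big\}.$$

**Corollary 1** *Fix $\varepsilon>0$ and reject $\mathcal F$ when $LR_n>(1+\varepsilon)d_n$. The size tends to zero uniformly over $\mathcal F$. The power tends to one uniformly over those $f\in\mathcal M$ with $\inf_{f_0\in\mathcal F}H^2(f,f_0)\ge(1+\varepsilon)d_n/n$. Moreover, the Hellinger ball about $\hat f_n$ of squared radius $(1+\varepsilon)d_n/(4n)$ covers $f$ with probability tending to one, uniformly over $\mathcal M$.*

### 3.5 Extension to misspecified models

Since $\mathcal M$ is closed, $\hat f_n$ is inconsistent outside it. Let $\check f_n$ be any other sequence of estimators, for example a nonnegative LMBC estimator normalized to integrate to one. Put $R_n(f)=E\,H^2(\check f_n,f)$.

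**Theorem 5** *There is an estimator $f_n^*$, always equal to $\hat f_n$ or to $\check f_n$, with the following properties for $n\ge n_0$.*

*(i) For every $f\in\mathcal M$, $P(f_n^*\ne\hat f_n)\le C/n^2$. Hence $f_n^*$ satisfies the Hellinger bound of Theorem 1.*

*(ii) For every density $f$ on $(0,\infty)$,*

$$E\,H^2(f_n^*,f)\le R_n(f)+CR_{\lfloor n/2\rfloor}(f)+C(\log n)^3/n.$$

*(iii) If $f\notin\mathcal M$ and $R_n(f)\to0$, then $P(f_n^*=\check f_n)\to1$.*

The construction follows the robust testing approach of Birgé (2006), with the test statistic of Suresh (2021). It involves a constant which we have not calibrated.

## 4 Concluding remarks

Allowing the generalized gamma starts to correct each other without limit costs the equivalent of $(\log n/\pi)^2$ parameters, and maximum likelihood pays no more to first order. On this class one need not choose a start or a bandwidth.

The results are asymptotic. The value of $d_n$ is about $13$ for the 71,523 incomes studied by H&S, but our remainder bound is not small at that sample size, and we report no simulations. Also, $\hat f_n$ vanishes beyond the sample range. It therefore does not extrapolate, and $K(f,\hat f_n)$ is infinite. Tail completion and finite sample calibration are left open.

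## 5 Appendix

We work with $U=\log X$ and write $g\in\mathcal M$ when $f\in\mathcal M$. The estimator is $\hat g=e^{-\hat V}$, and $\psi=\log(\hat g/g)$. The true and empirical laws of $U$ are $P$ and $P_n$. The distribution function of $g$ is $G$, and now $T=\min(G,1-G)$.

The class, the losses and $\Lambda_n$ are invariant under affine maps of $U$. We call $g$ *normalized* if its maximum is $g(0)=1$, which such a map can always achieve. From Section 5.3 on, $n$ is sufficiently large.

### 5.1 Log-concavity and analyticity

**Lemma 1** *Let $g=e^{-V}\in\mathcal M$ have maximum $M$ at $u_*$.*

*(a) $g(u)\le M\exp(1-M|u-u_*|)$.*

*(b) On $J$ we have $g\ge MT$ and $|V'|\le g/T$.*

*(c) Let $e^{-\tilde V}$ be a log-concave density, $u\in J$ and $0<\delta\le1/10$. If $H^2(e^{-\tilde V},g)<\delta^3T(u)/5$, then $|\tilde V(u)-V(u)|\le63\delta$.*

*Proof.* (a) Let $g(u)>0$ and $t=\log\{M/g(u)\}$. By log-concavity, the mass between $u_*$ and $u$ is at least $M|u-u_*|(1-e^{-t})/t\ge M|u-u_*|/(1+t)$. This mass is at most one.

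(b) The function $j(p)=g(G^{-1}(p))$ has derivative $-V'(G^{-1}(p))$, so it is concave (as in Bobkov, 1996). It is positive on $(0,1)$ with supremum $M$. Hence $j(p)\ge M\min(p,1-p)$ and $|j'(p)|\le j(p)/\min(p,1-p)$.

(c) Put $u_i=G^{-1}\{G(u)+i\delta T(u)\}$ for $i=-1,\dots,3$. By (b), $|dV/dG|\le1/T$, so $|V-V(u)|\le6\delta$ on $[u_{-1},u_3]$. The four intervals $(u_i,u_{i+1})$ have equal mass, so their lengths differ by factors of at most $e^{12\delta}<4$.

Each interval contains a point where $|\tilde V-V|\le\delta$. Otherwise $H^2\ge(1-e^{-\delta/2})^2\delta T(u)\ge\delta^3T(u)/5$. Take such points $x\in(u_{-1},u)$, $y\in(u,u_1)$ and $z\in(u_2,u_3)$. At each of them $|\tilde V-V(u)|\le7\delta$. Convexity gives $\tilde V(u)\le\max\{\tilde V(x),\tilde V(y)\}\le V(u)+7\delta$ and

$$\tilde V(u)\ge\tilde V(y)-\frac{y-u}{z-y}\{\tilde V(z)-\tilde V(y)\}\ge V(u)-63\delta.\qquad\square$$

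**Lemma 2** *(a) Let $V\in\mathcal C(J)$ have oscillation at most $B$ on $[u-s,u+s]\subset J$. Then $V$ equals its Taylor series there, and $\sum_{k\ge1}|V^{(k)}(u)|s^k/k!\le3B$.*

*(b) Let $V_k\in\mathcal C(J_k)$. Suppose that on each compact subinterval of $J$ the $V_k$ are eventually defined and uniformly bounded. Then a subsequence converges locally uniformly on $J$ to a member of $\mathcal C(J)$.*

*Proof.* (a) Put $W_\tau(t)=(e^{\tau t}-1-\tau t)/\tau^2\ge0$, read as $t^2/2$ when $\tau=0$. Then

$$V(u+t)-V(u)-tV'(u)=\int e^{\tau u}W_\tau(t)\,\nu(d\tau).$$

We have $\sum_{k\ge2}|\tau|^{k-2}s^k/k!\le W_\tau(s)+W_\tau(-s)$. So we may expand under the integral, and the terms with $k\ge2$ sum to at most $V(u+s)+V(u-s)-2V(u)\le2B$. Convexity gives $|V'(u)|s\le B$.

(b) By (a), $V_k'$ and $V_k''$ are locally bounded. Fix $u_0\in J$. The measures $e^{\tau u_0}\nu_k(d\tau)$ have bounded mass and are tight. For $u\in J$, the function $e^{\tau(u-u_0)}$ is uniformly integrable under them, because $V_k''$ is bounded on both sides of $u$. Along a weakly convergent subsequence, $V_k''$ therefore converges pointwise and locally boundedly to a function of the form (2.1). Pass to a further subsequence on which $V_k(u_0)$ and $V_k'(u_0)$ converge, and integrate twice. $\square$

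### 5.2 The class and the estimator

*Proof of Proposition 1.* A product corresponds to $V_1(u)+V_2(u)+u$ plus a constant, and a power transformation to an affine map of $u$. So $\mathcal M$ satisfies (i) and (ii).

For (iii), let $g_k\to g$ in $L_1$ and, along a subsequence, almost everywhere. The set where $V_k$ has a finite limit has positive measure. Let $J$ be the interior of its convex hull, so that $g=0$ almost everywhere outside $J$. Convex functions which are bounded at three points are bounded between the outer two. Thus Lemma 2(b) applies, and $g\in\mathcal M$.

Conversely, take a class with the stated properties. By (ii) it contains the densities with $V(u)=ce^{\tau u}-a\tau u$ plus a constant, for $a,c>0$ and $\tau\ne0$. By (i) it contains those for which $V$ has the form

$$W(u)=\beta_0+\beta_1u+\sum_{j\le k}c_je^{\tau_ju},\qquad c_j>0,$$

provided exponents of both signs occur. Indeed, starting with two exponents of opposite sign makes all products integrable, and the free parameters $a$ give every value of $\beta_1$.

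Now take any $W$ of this form, without the sign condition. Add $e^{l(u-\beta)}+e^{-l(u-\alpha)}$ and let $l\to\infty$. By dominated convergence, the class contains the density proportional to $e^{-W}1_{[\alpha,\beta]}$. Any $V\in\mathcal C(J)$ is a uniform limit of such $W$ on $[\alpha,\beta]\subset J$: truncate $\nu$ and discretize it on nonzero points. Finally let $[\alpha,\beta]$ increase to $J$. $\square$

*Proof of Proposition 2.* Let $R$ be the length of $[U_{(1)},U_{(n)}]$. Truncation to this interval increases a positive likelihood, strictly so if it removes mass. So consider densities supported there whose likelihood is at least that of the uniform density.

Let $M$ be the maximum of such a density. One extreme observation is at distance at least $R/2$ from the mode, so Lemma 1(a) gives $R^{-n}\le M^ne^{1-MR/2}$. With $y=MR\ge1$ this reads $y/2\le1+n\log y\le(n+1)\sqrt y$. Hence

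$$MR\le9n^2. \tag{5.1}$$

The values at the observations are then bounded below, so $V$ is uniformly bounded on the sample range. By Lemma 2(b) and bounded convergence, a maximizing sequence has a subsequence converging in the interior to some $e^{-\hat V}\in\mathcal M$. At $a=U_{(1)}$, convexity gives $V_k(a)\ge2V_k(a+t)-V_k(a+2t)$. Letting $k\to\infty$ and then $t\downarrow0$ gives $\liminf V_k(a)\ge\hat V(a)$. The other endpoint is similar, so the limit is a maximizer.

If there were two maximizers, their normalized geometric mean would have a larger likelihood, by the Cauchy-Schwarz inequality. This proves uniqueness, and equivariance follows.

Let $\hat P$ be the fitted law. Let $W$ belong to the cone on the open sample range and be continuous on its closure. Differentiating the likelihood along $\hat V+tW$ gives

$$(P_n-\hat P)W\ge0,$$

with equality if $\hat V-W$ is also in the cone. Taking $W=V$ and $W=\hat V$ yields $\hat P(V-\hat V)\le P_n(V-\hat V)$, which is (3.1). Taking $W(u)=u$ shows that $P_n$ and $\hat P$ have the same mean.

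The function $\Delta(\tau)=(P_n-\hat P)W_\tau$ is entire, and nonnegative on $\mathbf R$. For large $\tau$ it is positive, because $P_ne^{\tau U}\ge e^{\tau U_{(n)}}/n$ while $\hat Pe^{\tau U}\le(\max\hat g)e^{\tau U_{(n)}}/\tau$. The same holds for large $-\tau$. So $\Delta$ has finitely many real zeros. Taking $W=\int_{[-l,l]}W_\tau\,\hat\nu(d\tau)$ gives $\int_{[-l,l]}\Delta\,d\hat\nu=0$ for every $l$. Hence $\hat\nu$ has finite support, which is the stated form. $\square$

### 5.3 A preliminary likelihood bound

Let $\mathcal M_n$ consist of those $g\in\mathcal M$ which are bounded by $n^5$ and supported in $[-n^5,n^5]$.

**Lemma 3** *There are $N\le\exp(C\log^3n)$ nonnegative functions $\bar g_j$, each of integral at most $1+1/n$, such that every $g\in\mathcal M_n$ lies below one of them.*

*Proof.* Put $\epsilon=n^{-7}$. The set $\{g\ge\epsilon\}$ is an interval of length at least $n^{-5}/2$. Choose $\alpha,\beta\in\epsilon\mathbf Z$ in its interior, within $\epsilon$ of its left and right ends. Then $|V|\le7\log n$ on $[\alpha,\beta]$.

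Cut $[\alpha+\epsilon,\beta-\epsilon]$ at its midpoint and at distances $2\epsilon,4\epsilon,\dots$ from the nearer of $\alpha$ and $\beta$. This gives $O(\log n)$ pieces $[u-s/2,u+s/2]$ with $[u-s,u+s]\subset[\alpha,\beta]$. On each piece, truncate the Taylor series at degree $\lceil4\log n\rceil$ and round the numbers $V^{(k)}(u)s^k/k!$ to multiples of $n^{-2}$. By Lemma 2(a), the resulting polynomial $Q$ satisfies $|Q-V|\le3n^{-2}$.

Let $\bar g$ equal $\exp(-Q+3n^{-2})$ on the pieces, $n^5$ within $\epsilon$ of $\alpha$ or $\beta$, and $\epsilon$ on the rest of $[-n^5,n^5]$. Then $g\le\bar g$ and $\int\bar g\le\exp(6n^{-2})+6n^{-2}\le1+1/n$. The function $\bar g$ is determined by $O(\log^2n)$ integers, each with at most $n^C$ possible values. $\square$

**Lemma 4** *Uniformly over $g\in\mathcal M$,*

$$P(\Lambda_n>C\log^3n)\le n^{-10},\qquad E\Lambda_n^2\le n^3,\qquad E\Lambda_n\le C\log^3n.$$

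*Proof.* Normalize $g$. Then $P(R\le1/n)\le n^{2-n}$, and $P(\max|U_i|>n)\le2ne^{1-n}$ by Lemma 1(a). Outside these events, (5.1) gives $\hat g\in\mathcal M_n$. By Markov's inequality,

$$P\Big(\max_j\prod_i\frac{\bar g_j(U_i)}{g(U_i)}>Nn^{12}\Big)\le en^{-12}.$$

This proves the first bound. By (5.1) we also have

$$0\le\Lambda_n\le n\log(9n^2)+n\log_+(1/|U_1-U_2|)+\sum_iV(U_i).$$

The density of $U_1-U_2$ is at most one, and $EV(U)^2\le C\int\sqrt g\le C$. This proves the second bound. The third follows from the first two by the Cauchy-Schwarz inequality. $\square$

### 5.4 Exponential sums

The next lemma produces the constant in both risk bounds. Its products go back to Newman (1964). Nodes with linearly tapered density are standard in approximation theory, see Trefethen, Nakatsukasa and Weideman (2021). For exponential sums see also Braess and Hackbusch (2005).

Write $e_w(s)=\exp(-e^ws)$, and let $\|\cdot\|$ be the norm of $L_2(0,\infty)$. For large $L$, take the nodes

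$$y_j=\pi\sqrt{2j},\qquad w_j=L-y_j,\qquad 1\le j\le(L+\log L)^2/(2\pi^2).$$

Let $r_w$ be the residual of $e_w$ after orthogonal projection on the span of the $e_{w_j}$.

**Lemma 5** *(a) $\|r_0\|+\int_0^\infty\|\partial_wr_w\|\,dw\le L^Ce^{-L/2}$.*

*(b) The Gram matrix of any collection of the $e_{w_j}$ with $w_j\ge0$ has smallest eigenvalue at least $L^{-C}e^{-L}$.*

*Proof.* We have $\langle e_w,e_v\rangle=1/(e^w+e^v)$, and

$$\frac1{\tau+\sigma}-\frac{2a}{(\tau+a)(\sigma+a)}=\frac{\tau-a}{\tau+a}\cdot\frac{\sigma-a}{\sigma+a}\cdot\frac1{\tau+\sigma}.$$

Projecting out one node at a time therefore gives, for any finite set of distinct nodes,

$$\langle r_w,r_v\rangle=B(w)B(v)\langle e_w,e_v\rangle,\qquad B(w)=\prod_j\tanh\frac{w-w_j}2. \tag{5.2}$$

Let $\kappa(t)=\log\coth(|t|/2)=2\sum_{k\text{ odd}}e^{-k|t|}/k$. Then $\int_{\mathbf R}\kappa=\pi^2/2$ and $\kappa(t)\le\log(1+2/|t|)$. Put $\kappa_0=\log(3L)$ and $\Phi(y)=\sum_j\min\{\kappa(y-y_j),\kappa_0\}$. We claim that

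$$|\Phi(y)-y/2|\le C\log L,\qquad0\le y\le L. \tag{5.3}$$

On every interval, the number of $y_j$ differs by at most one from the mass of the measure $\pi^{-2}z\,dz$ on $[0,L+\log L]$. The superlevel sets of $z\mapsto\min\{\kappa(y-z),\kappa_0\}$ are intervals. So replacing the sum by the integral costs at most $\kappa_0$. Removing the cap costs $O(1)$, since $\int(\kappa-\kappa_0)_+\le2/L$. Extending the integral to $\mathbf R$ also costs $O(1)$, since $\kappa(t)\le Ce^{-|t|}$ for $|t|\ge1$. Finally, $\pi^{-2}\int_{\mathbf R}\kappa(y-z)z\,dz=y/2$. This proves (5.3).

(a) By (5.2), $\|r_w\|=\|B(w)e_w\|$ and $\|\partial_wr_w\|=\|\partial_w\{B(w)e_w\}\|$. Both $\|e_w\|$ and $\|\partial_we_w\|$ are at most $e^{-w/2}$. The product rule gives

$$|B(w)|+|B'(w)|\le L^2\exp\{\kappa_0-\Phi(L-w)\}.$$

Use (5.3) for $0\le w\le L$, and $\Phi\ge0$ for $w>L$. Then $\|r_w\|$ and $\|\partial_wr_w\|$ are at most $L^Ce^{-\max(L,w)/2}$, and (a) follows by integration.

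(b) The nodes are at least $1/L$ apart, so $\kappa(y_i-y_j)\le\kappa_0$ for $i\ne j$. By (5.2) and (5.3), the squared distance from $e_{w_j}$ to the span of the others is at least

$$\tfrac12\exp\{-2\Phi(y_j)-w_j\}\ge L^{-C}e^{-L}.$$

The reciprocals of these squared distances are the diagonal entries of the inverse Gram matrix. Its trace is therefore at most $L^Ce^L$. $\square$

### 5.5 The upper bound

We prove Theorem 1. Normalize $g$, put $m=\log^6n$, and let $I=\{T\ge m/n\}$. The set $\mathcal E=J\setminus I$ consists of two intervals, which we call the edges. Each has probability $m/n$.

Let $\Omega$ be the event that $\Lambda_n\le C\log^3n$ and that each edge contains between $m/2$ and $2m$ observations. By Lemma 4 and Chernoff's bound, $P(\Omega^c)\le2n^{-10}$. Since $nH^2\le nK\le\Lambda_n$ and $E\Lambda_n^2\le n^3$, the complement contributes $o(1)$ to the three expectations. We now work on $\Omega$. There $I$ lies inside the open sample range, and Lemma 1(c) gives

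$$\sup_I|\psi|\le\delta:=C/\log n. \tag{5.4}$$

**Step 1. Splitting the likelihood.** For $A\subset J$ put

$$\ell_A(\psi)=\sum_{U_i\in A}\psi(U_i)-n\int_A(e^\psi-1)g,$$

$$H_A^2=\int_A(e^{\psi/2}-1)^2g,\qquad K_A=\int_A(\psi e^\psi-e^\psi+1)g.$$

Comparison of the integrands gives $K_{\mathcal E}\ge H_{\mathcal E}^2$ and, by (5.4), $K_I\ge(2-C\delta)H_I^2$. We also have the identity $\ell_{\mathcal E}(\psi)+nH_{\mathcal E}^2=2\ell_{\mathcal E}(\psi/2)$. With (3.1), these yield

$$\Lambda_n=\ell_I(\psi)+\ell_{\mathcal E}(\psi),\qquad(2-C\delta)nH^2\le\ell_I(\psi)+2\ell_{\mathcal E}(\psi/2). \tag{5.5}$$

**Step 2. The edges.** Let $A$ be an edge containing $k$ observations. Given $k$, they are i.i.d. with density $g_A=(n/m)g1_A\in\mathcal M$. Let $\Lambda_A$ be their maximal log-likelihood ratio over $\mathcal M$.

For $t\in\{1/2,1\}$, the function $ge^{t\psi}1_A$ equals $bg_1$ for some $b>0$ and some $g_1\in\mathcal M$. Hence

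$$\ell_A(t\psi)\le\Lambda_A+k\log(bn/m)-nb+m\le\Lambda_A+(k-m)^2/m.$$

The last step maximizes over $b$ and uses $\log x\le x-1$. Apply Lemma 4 with sample size $k\in[m/2,2m]$. On $\Omega$ we obtain

$$\max\{\ell_{\mathcal E}(\psi),\ell_{\mathcal E}(\psi/2)\}\le\zeta_0,\qquad\zeta_0\ge0,\qquad E\zeta_0\le C(\log\log n)^3. \tag{5.6}$$

**Step 3. Linear approximation on $I$.** By Lemma 1(a,b), $I$ has length at most $2\log n$, and $0\le V\le\log n$ on it. Map $I$ affinely to $s\in[0,1]$, and put $\|\phi\|_P^2=P(\phi^21_I)$. Then

$$\|\phi\|_P^2\le2\log n\int_0^1\phi(s)^2ds. \tag{5.7}$$

Let $W$ be $V$ or $\hat V$ as a function of $s$, so that $|W|\le1+\log n$. Splitting its measure $\nu$ at $\tau=\pm1$ gives

$$W(s)=W_*(s)+\int_0^\infty e_w(s)\,\Gamma_1(dw)+\int_0^\infty e_w(1-s)\,\Gamma_2(dw),$$

where $\Gamma_1,\Gamma_2\ge0$ and $W_*''(s)=\int_{[-1,1]}e^{\tau s}\nu(d\tau)$.

The second difference $W(0)-2W(1/2)+W(1)$ is $O(\log n)$. That of each $e_w$ is at least $(1-e^{-1/2})^2$, and that of $W_*$ is at least $\nu([-1,1])/(4e)$. So $\nu([-1,1])$ and the masses of $\Gamma_1,\Gamma_2$ are $O(\log n)$. All derivatives of $W_*$ of order two or more are then bounded by $C\log n$. Thus $W_*$ is within $n^{-2}$ of its Taylor polynomial of degree $\lceil\log n\rceil$.

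Take $L=\log n+C_0\log\log n$, with $C_0$ so large that the bound in Lemma 5(a) is at most $n^{-1/2}\log^{-2}n$. This also bounds $\sup_{w\ge0}\|r_w\|$. Let $S$ be spanned by the polynomials of degree at most $\lceil\log n\rceil$ and by all $e_{w_j}(s)$ and $e_{w_j}(1-s)$. This space is not random, and its dimension satisfies

$$D\le d_n+C\rho_n.$$

We have shown that $\psi=\phi+r$ on $I$, with $\phi\in S$. The remainder $r$ is the sum of a function bounded by $2n^{-2}$ and of integrals of $r_w(s)$ and $r_w(1-s)$ against signed measures of total variation at most $C\log n$. By (5.7), $\|r\|_P\le n^{-1/2}$.

**Step 4. The stochastic term on $I$.** Let $\phi_1,\dots,\phi_D$ be an orthonormal basis of $S$ for $\|\cdot\|_P$. Put

$$I_1=\Big\{u\in I:\sum_j\phi_j(u)^2\le n\Big\},\qquad I_2=I\setminus I_1.$$

Markov's inequality gives $P(I_2)\le D/n$. Define $Z(h)=n(P_n-P)(h1_{I_1})$ and $\chi^2=n^{-1}\sum_jZ(\phi_j)^2$.

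We can write $\chi^2=n^{-1}|\sum_iY_i|^2$, where the $Y_i$ are i.i.d. centred vectors. Their covariance is at most the identity, and $|Y_i|^2\le4n$. Hence $E\chi^2\le D$. The diagonal and off-diagonal parts of $|\sum_iY_i|^2$ are uncorrelated, so

$$\operatorname{Var}(\chi^2)\le n^{-1}E|Y_1|^4+2D\le6D.$$

Next, $E|Z(h)|\le\sqrt n\|h\|_P$ for every nonrandom $h$, and

$$\sup_{w\ge0}|Z(r_w)|\le|Z(r_0)|+\int_0^\infty|Z(\partial_wr_w)|\,dw.$$

By (5.7) and the choice of $L$, the right side has expectation $O(\log^{-3/2}n)$. The same holds for $r_w(1-s)$. Hence $|Z(r)|\le\zeta_1$ for a variable with $E\zeta_1\le1$.

The Cauchy-Schwarz inequality gives $Z(\phi)\le\sqrt n\,\chi\|\phi\|_P\le\sqrt n\,\chi\|\psi\|_P+\chi$. Also $e^\psi-1-\psi\ge e^{-\delta}\psi^2/2$ on $I$. Therefore

$$\begin{aligned}\ell_I(\psi)&\le\sqrt n\,\chi\|\psi\|_P-\tfrac n2e^{-\delta}\|\psi\|_P^2+\chi+\zeta_1+\delta n(P_n+P)(I_2)\\&\le\tfrac12e^\delta\chi^2+\chi+\zeta_1+\delta n(P_n+P)(I_2).\end{aligned}$$

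Both $\sqrt D$ and $\delta D$ are $O(\log n)$. It follows that $E\{(2\ell_I(\psi)-D)_+1_\Omega\}\le C\log n$. Combining this with (5.5), (5.6) and (3.1) proves Theorem 1. $\square$

### 5.6 The lower bound

We prove Theorem 2, with constants depending on $\mathcal U$. Truncating a member of $\mathcal U$ gives some $g_0\in\mathcal U$ which is bounded above and away from zero on a compact support. Rescale this support to $[0,1]$.

Take $L=\log n-C_0\log\log n$ and keep the nodes with $w_j\ge2\log L$. Let $t(s)$ be the vector of the corresponding functions $e_{w_j}(s)$ and $e_{w_j}(1-s)$. Its dimension $D$ lies between $d_n-C\rho_n$ and $d_n$.

Since $e^{w_j}\ge L^2$, the matrix $\int_0^1tt^\top ds$ differs entrywise by at most $e^{-L^2}$ from a block diagonal matrix whose two blocks are as in Lemma 5(b). For $C_0$ large, all eigenvalues of $\int tt^\top g_0$ are thus at least $\log^7n/n$. The covariance matrix $\Sigma$ of $t$ under $g_0$ differs from this matrix by rank one. So at least $D-1$ eigenvalues of $\Sigma$ are at least $\log^7n/n$.

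Put $\eta=\log^{-3}n$ and $\delta=1/\log n$, and let

$$g_\gamma=g_0\exp\{-\gamma^\top t-A(\gamma)\},\qquad\gamma\in[0,\eta]^D,$$

where $A(\gamma)$ normalizes the density. Then $g_\gamma\in\mathcal M$ and $e^{-\delta}\le g_\gamma/g_0\le e^\delta$. Hence $g_\gamma\in\mathcal U$ for large $n$. Give the coordinates of $\gamma$ independent priors with density $(2/\eta)\sin^2(\pi x/\eta)$, whose Fisher information is $4\pi^2/\eta^2$.

We use the van Trees argument (Gill and Levit, 1995). Let $\Xi$ be the gradient in $\gamma$ of the log joint density of $\gamma$ and the sample. In the matrix order,

$$E\,\Xi\Xi^\top=nE\operatorname{Cov}_\gamma(t)+4\pi^2\eta^{-2}\mathrm{Id}\le e^\delta Q,\qquad Q=n\Sigma+4\pi^2\eta^{-2}\mathrm{Id}.$$

The prior vanishes on the boundary of the cube. For any estimator $\tilde g$ and almost every $s$, integration by parts gives

$$E\big[\{\sqrt{\tilde g(s)}-\sqrt{g_\gamma(s)}\}\Xi\big]=E\nabla_\gamma\sqrt{g_\gamma(s)}=:a(s).$$

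By the Cauchy-Schwarz inequality,

$$E\{\sqrt{\tilde g(s)}-\sqrt{g_\gamma(s)}\}^2\ge e^{-\delta}a(s)^\top Q^{-1}a(s). \tag{5.8}$$

For $v\in\mathbf R^D$ put $\phi=v^\top(t-\int tg_0)$. Then

$$v^\top a(s)=-\tfrac12E\Big[\sqrt{g_\gamma(s)}\Big\{\phi(s)-\int\phi g_\gamma\Big\}\Big],\qquad\Big|\int\phi g_\gamma\Big|\le2\delta(v^\top\Sigma v)^{1/2}.$$

The $L_2(0,1)$ norm of $v^\top a$ is therefore at least $\frac12(e^{-\delta/2}-2\delta)(v^\top\Sigma v)^{1/2}$. That is, $4\int aa^\top\ge(1-C\delta)\Sigma$. Integrating (5.8) yields

$$4nE\,H^2(\tilde g,g_\gamma)\ge(1-C\delta)\operatorname{tr}(n\Sigma Q^{-1})\ge\frac{(1-C\delta)(D-1)}{1+4\pi^2/\log n}\ge d_n-C\rho_n. \tag{5.9}$$

For the other loss, let $\bar\gamma$ be the posterior mean. Whenever the loss is finite,

$$K(\tilde g,g_\gamma)=K(\tilde g,g_{\bar\gamma})+(\gamma-\bar\gamma)^\top\int t\tilde g+A(\gamma)-A(\bar\gamma).$$

Taking posterior expectations shows that $g_{\bar\gamma}$ is the Bayes estimator. Since $|\log(g_{\bar\gamma}/g_\gamma)|\le2\delta$, we have $K(g_{\bar\gamma},g_\gamma)\ge(2-C\delta)H^2(g_{\bar\gamma},g_\gamma)$. Now apply (5.9) to $g_{\bar\gamma}$. The maximal risk is at least the Bayes risk, which proves both bounds. $\square$

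### 5.7 Relative error and special cases

Keep the setting of Section 5.5 and put $I'=\{T\ge2m/n\}$. For $u\in I'$, the set $\{|G-G(u)|\le T(u)/2\}$ lies in $I$. By Lemma 1(b), $|V-V(u)|\le1$ on this set. It therefore contains

$$A_u^+=[u-s,u+s],\qquad s=\frac{T(u)}{2e\,g(u)}\le1.$$

Let $A_u=[u-s/2,u+s/2]$. Both intervals have probability between $cT(u)$ and $T(u)$.

*Proof of Theorem 3.* By Theorem 1, the event $\Omega\cap\{H^2\le d_n/n\}$ has the stated probability. On this event, $V$ and $\hat V$ have oscillation at most $3$ on $A_u^+$. Let $Q$ be the Taylor polynomial of $\psi$ at $u$ of degree $k=\lceil2\log n\rceil$. Lemma 2(a) gives $|Q-\psi|\le1/n$ on $A_u$.

The Legendre polynomials satisfy $(2j+1)P_j(0)^2\le2$. Expanding $Q$ in them on $A_u$ and using (5.4), we obtain

$$\psi(u)^2=Q(u)^2\le\frac{2(k+1)}s\int_{A_u}Q^2\le C\log n\Big\{\frac{H^2}{T(u)}+\frac1{n^2}\Big\}\le\frac{C\log^3n}{nT(u)}.$$

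Finally, $|e^\psi-1|\le2|\psi|$ on $I$. $\square$

*Proof of Theorem 4.* Constants now depend on $g$. Let $\tau_1,\dots,\tau_k$ be the atoms of $\nu$, and put $\mathcal L_s=\partial^2\prod_i(\partial-s\tau_i)^2$. Then $\mathcal L_1V=0$ and

$$\mathcal L_1\hat V(u)=\int\prod_i(\tau-\tau_i)^2e^{\tau u}\hat\nu(d\tau)\ge0.$$

So on $\Omega$, the function $h(t)=-\psi(u+st)$ satisfies $\mathcal L_sh\ge0$ on $[-1,1]$. We claim that

$$\sup_{|t|\le1/2}\{|h(t)|+|h'(t)|\}\le C\int_{-1}^1|h|. \tag{5.10}$$

Integrating by parts against a smooth nonnegative cutoff gives $\int_{-1/2}^{1/2}\mathcal L_sh\le C\int|h|$. Let $h_1$ solve $\mathcal L_sh_1=\mathcal L_sh$ with zero initial data at $-1/2$. The operator has order at least two, so variation of constants bounds $|h_1|+|h_1'|$ by $C\int|h|$ on $[-1/2,1/2]$. The difference $h-h_1$ solves the homogeneous equation. On that finite dimensional solution space the $C^1$ and $L_1$ norms are equivalent, uniformly in $s\in[0,1]$ by compactness. This proves (5.10).

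In the coordinate $z=\log\{G/(1-G)\}$, the set $I'$ has length at most $2\log n$. On $A_u^+$ the derivative of $z$ lies between $c/s$ and $C/s$. Taking centres equally spaced in $z$, we can cover $I'$ by $O(\log n)$ intervals $A_{u_i}$ such that the $A_{u_i}^+$ have bounded overlap. Partition $I'$ into intervals $B_i\subset A_{u_i}$, and set

$$\xi_i=\{nT(u_i)\}^{-1/2}\sup_t\big|n(P_n-P)(B_i\cap(-\infty,t])\big|.$$

Conditioning on the count in $B_i$ and applying the Dvoretzky-Kiefer-Wolfowitz inequality gives $E\xi_i^2\le C$.

By (5.10), the supremum of $|\psi|$ and the total variation of $\psi$ on $B_i$ are at most $C\{T(u_i)^{-1}\int_{A_{u_i}^+}\psi^2g\}^{1/2}$. Integrate by parts on each $B_i$ and sum. This gives

$$\ell_{I'}(\psi)\le n(P_n-P)(\psi1_{I'})\le C\Big(\sum_i\xi_i^2\Big)^{1/2}\sqrt n\|\psi\|_P\le C\Big(\Lambda_n\sum_i\xi_i^2\Big)^{1/2}.$$

Outside a further event of probability at most $n^{-10}$, Step 2 of Section 5.5 applies to $J\setminus I'$ with $2m$ in place of $m$. Thus $\Lambda_n\le C(\Lambda_n\sum_i\xi_i^2)^{1/2}+\zeta_0$, and so $\Lambda_n\le C\sum_i\xi_i^2+2\zeta_0$. The exceptional events contribute $o(1)$ by Lemma 4. Hence $E\Lambda_n\le C\log n$, and (3.1) completes the proof. $\square$

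### 5.8 Model diagnostics and misspecification

*Proof of Corollary 1.* Under the null hypothesis, $LR_n\le2\Lambda_n$. The size and coverage statements follow from Theorem 1 and Markov's inequality.

For the power, take $f_0\in\mathcal F$ with positive likelihood. Put $b=\int\sqrt{ff_0}=1-H^2(f,f_0)/2$. Then $\sqrt{ff_0}/b\in\mathcal M$, so

$$\sum_i\log\frac{f_0(X_i)}{f(X_i)}\le2\Lambda_n+2n\log b\le2\Lambda_n-nH^2(f,f_0).$$

Hence $LR_n\ge2(1+\varepsilon)d_n-2\Lambda_n$, and Theorem 1 applies again. $\square$

*Proof of Theorem 5.* We first construct a test between two densities $p$ and $q$. Put $t=(q-p)/(q+p)$, with $0/0=0$, and $\Delta=\int(q-p)^2/(q+p)\ge H^2(p,q)$. Then $\int tp=-\Delta/2$ and $\int t^2p\le\Delta$. If $h=H(g,p)\le H(p,q)/10$, it follows that

$$\int tg\le-\Delta/2+2h\sqrt\Delta+h^2\le-\Delta/4,\qquad\int t^2g\le2\Delta+2h^2\le3\Delta.$$

By Bernstein's inequality, $S_p=\sum_{i>n/2}t(U_i)$ is then negative, except with probability $\exp\{-cnH^2(p,q)\}$. By symmetry, $S_p$ is positive up to the same error probability if $H(g,q)\le H(p,q)/10$.

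Condition on the first $\lfloor n/2\rfloor$ observations, and let $q$ be the competing estimate computed from them. Use the coordinate $(u-U_1)/|U_2-U_1|$. In this coordinate, choose one member of $\mathcal M_n$ below each function of Lemma 3 for which there is one. This gives a net of at most $\exp(C\log^3n)$ densities. Every member of $\mathcal M_n$ is within $2/n$ of the net in $L_1$, and hence in $H^2$.

If $\hat g\notin\mathcal M_n$, set $f_n^*=\check f_n$. Otherwise let $p$ be a net point nearest to $\hat g$. Set $f_n^*=\check f_n$ if both

$$H^2(p,q)>C_1\log^3n/n\qquad\text{and}\qquad S_p>0,$$

and set $f_n^*=\hat f_n$ if not. For $C_1$ large, a union bound gives an event of probability at least $1-n^{-2}$ on which both sign conclusions hold for all net points with $H^2(p,q)>C_1\log^3n/n$. We work on this event.

(i) Let $g\in\mathcal M$ be normalized in the original coordinate. Except with probability $Cn^{-3}$, we have $|U_1-U_2|\ge n^{-3}$ and $\max|U_i|\le n$. In the new coordinate the sample then lies in $[-2n^4,2n^4]$ and has range at least one. So $\hat g\in\mathcal M_n$ by (5.1). By Lemma 4 and (3.1), $H^2(g,p)\le C\log^3n/n$ except with probability $n^{-10}$. If $C_1\ge100C$, the rule therefore selects $\hat f_n$.

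(ii) Let $g$ be arbitrary. If the rule selects $\hat f_n$, then either $H^2(p,q)\le C_1\log^3n/n$ or $H(p,q)<10H(g,q)$. In both cases the triangle inequality gives

$$H^2(\hat g,g)\le CH^2(q,g)+C\log^3n/n. \tag{5.11}$$

Otherwise the loss is that of $\check f_n$. Taking expectations, with $H^2\le2$ on the exceptional event, proves (ii).

(iii) Since $\mathcal M$ is closed, the left side of (5.11) is bounded away from zero. The right side tends to zero in probability. So the probability of selecting $\hat f_n$ tends to zero. $\square$

## References

[1] BIRGÉ, L. (2006). "Model Selection via Testing: An Alternative to (Penalized) Maximum Likelihood Estimators", Annales de l'Institut Henri Poincaré B, 42, 273-325.

[2] BOBKOV, S. (1996). "Extremal Properties of Half-Spaces for Log-Concave Distributions", The Annals of Probability, 24, 35-48.

[3] BONDESSON, L. (1992). "Generalized Gamma Convolutions and Related Classes of Distributions and Densities", New York: Springer.

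[4] BRAESS, D. and W. HACKBUSCH (2005). "Approximation of $1/x$ by Exponential Sums in $[1,\infty)$", IMA Journal of Numerical Analysis, 25, 685-697.

[5] CHEN, S.X. (2000). "Probability Density Function Estimation Using Gamma Kernels", Annals of the Institute of Statistical Mathematics, 52, 471-480.

[6] DÜMBGEN, L. and K. RUFIBACH (2009). "Maximum Likelihood Estimation of a Log-Concave Density and its Distribution Function: Basic Properties and Uniform Consistency", Bernoulli, 15, 40-68.

[7] DÜMBGEN, L., SAMWORTH, R. and D. SCHUHMACHER (2011). "Approximation by Log-Concave Distributions, with Applications to Regression", The Annals of Statistics, 39, 702-730.

[8] GAO, F., LI, W.V. and J.A. WELLNER (2010). "How Many Laplace Transforms of Probability Measures Are There?", Proceedings of the American Mathematical Society, 138, 4331-4344.

[9] GILL, R.D. and B.Y. LEVIT (1995). "Applications of the van Trees Inequality: A Bayesian Cramér-Rao Bound", Bernoulli, 1, 59-79.

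[10] GOLUBEV, Y.K., LEVIT, B.Y. and A.B. TSYBAKOV (1996). "Asymptotically Efficient Estimation of Analytic Functions in Gaussian Noise", Bernoulli, 2, 167-181.

[11] HAGMANN, M. and O. SCAILLET (2003). "Local Multiplicative Bias Correction for Asymmetric Kernel Density Estimators", working paper. Revised version in Journal of Econometrics (2007), 141, 213-249.

[12] HJORT, N.L. and I.K. GLAD (1995). "Nonparametric Density Estimation with a Parametric Start", The Annals of Statistics, 23, 882-904.

[13] HJORT, N.L. and M.C. JONES (1996). "Locally Parametric Nonparametric Density Estimation", The Annals of Statistics, 24, 1619-1647.

[14] KIM, A.K.H., GUNTUBOYINA, A. and R.J. SAMWORTH (2018). "Adaptation in Log-Concave Density Estimation", The Annals of Statistics, 46, 2279-2306.

[15] KIM, A.K.H. and R.J. SAMWORTH (2016). "Global Rates of Convergence in Log-Concave Density Estimation", The Annals of Statistics, 44, 2756-2779.

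[16] LOADER, C.R. (1996). "Local Likelihood Density Estimation", The Annals of Statistics, 24, 1602-1618.

[17] NEWMAN, D.J. (1964). "Rational Approximation to $|x|$", Michigan Mathematical Journal, 11, 11-14.

[18] OUIMET, F. (2026). "Minimax Properties of Gamma Kernel Density Estimators under $L^p$ Loss and $\beta$-Hölder Smoothness of the Target", arXiv:2602.10103.

[19] SURESH, A.T. (2021). "Robust Hypothesis Testing and Distribution Estimation in Hellinger Distance", Proceedings of AISTATS, PMLR 130.

[20] TREFETHEN, L.N., NAKATSUKASA, Y. and J.A.C. WEIDEMAN (2021). "Exponential Node Clustering at Singularities for Rational Approximation, Quadrature, and PDEs", Numerische Mathematik, 147, 227-254.

[21] WANG, X. and Z. LI (2026). "Sharp Hellinger Risk of the Multivariate Gaussian NPMLE", arXiv:2611.31728.

[22] ZHANG, Y. and S. VOLGUSHEV (2026). "Adaptivity of the NPMLE to Finitely Discrete Mixing Distributions in Gaussian/Poisson Mixtures", arXiv:2604.12087.
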